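# On Support Vector Kernels as Green's Functions of Differential Regularization Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smola and Schölkopf showed that Green's functions of regularization operators are Support Vector kernels, and asked which operator belongs to a given kernel. We sharpen their equivalence by determining when the operator can be taken to be differential, so that the penalty is a countable sum of squared $L_2$ norms of differential expressions. For radial kernels with bounded continuous spectral density, a single identity is necessary and sufficient for an operator with constant coefficients. If the density decays regularly, the only obstruction is the obvious one: functions with disjoint supports must be orthogonal. Past the quasi-analyticity threshold, an operator with constant coefficients always exists, with no assumption of radial symmetry or of smoothness of the density. This covers inverse multiquadrics, multiquadrics and the sinc kernel. With variable coefficients, every real analytic kernel is such a Green's function.

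## 1 Introduction

Smoothing splines, regularization networks and Support Vector machines all minimize an empirical cost plus a quadratic penalty. The first two start from a penalty $\|\hat Pf\|^2$, usually built from derivatives of $f$. The third starts from a kernel $k$. Smola and Schölkopf [16, Theorem 17] connected these views: the Green's function of $\hat P^*\hat P$ is an admissible kernel, and the machine using it minimizes the risk regularized by $\hat P$. In the opposite direction they obtain $\hat P$ from an eigenfunction expansion [16, Theorem 23] or as a Fourier multiplier (see also [4], [17]). Such operators are in general nonlocal.

Ye [21] and Fasshauer and Ye [3] introduced penalties made of countably many differential operators. They gave sufficient conditions, starting from the operator, with Sobolev splines, polyharmonic splines and the Gaussian as examples. Unser's recent theory [19] also starts from an admissible operator. In the theory of Markov fields, Pitt [13] showed that local dot products come from differential operators when the test functions are dense in the space. Levinson and McKean [11] and Kotani [8] tied locality to entire functions of zero exponential type. Such functions give power series in the derivatives, but the terms have no definite sign. None of these results decides whether, for instance, the inverse multiquadric has a translation invariant differential penalty.

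Our aim is to give necessary and sufficient conditions. The main tool is a theorem which writes a function, at every point of $\mathbb R^d$, as a series of squares of polynomials. It applies to functions such as $e^{|\omega|}$, which have no power series.

The paper is arranged as follows. Section 2 fixes the setting, section 3 states the main theorem, and section 4 proves the expansion theorem and deduces the main theorem from it. Section 5 treats common kernels. Section 6 removes all growth conditions for radial kernels, and section 7 removes translation invariance for analytic ones. Appendices A and B contain two arguments from complex analysis.

## 2 Risk Minimization with Differential Operators

Let $V\subseteq\mathbb R^d$ be open and connected, and let $k$ be a real, continuous, positive semidefinite kernel on $V$. We write $\mathcal H_k$ for its reproducing kernel Hilbert space and $k_x=k(x,\cdot)$. The hypothesis space $\mathcal C$ is the space $C_0(\mathbb R^d)$ of continuous functions vanishing at infinity, except in section 7, where it is all of $C(V)$.

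**Definition 1 (Differential Regularization Operators)**
*A differential regularization operator is a finite or countable family $\hat P=(\hat P_1,\hat P_2,\dots)$ of linear differential operators, each of finite order and with real $C^\infty$ coefficients. Derivatives are taken in the sense of distributions, and*
$$\|\hat Pf\|^2=\sum_j\|\hat P_jf\|_{L_2(V)}^2\in[0,\infty].$$
*The operator **matches** $k$ if all $\|\hat Pk_x\|$ are finite and*
$$(\hat Pk_x\cdot\hat Pk_y)=k(x,y)\qquad(x,y\in V).\tag{1}$$
*The kernel is **the Green's function** of $\hat P^*\hat P$ if*
$$\mathcal H_k=\{f\in\mathcal C:\|\hat Pf\|<\infty\}\quad\text{and}\quad\|\hat Pf\|=\|f\|_k\ \text{ on }\mathcal H_k.\tag{2}$$
*The kernel is **local** if any two elements of $\mathcal H_k$ with disjoint compact supports are orthogonal.*

Equation (1) is the condition $D=K$ of [16, eq. (66)]. Condition (2) implies it, and gives $(\hat Pk_x\cdot\hat Pf)=f(x)$, the weak form of $\hat P^*\hat Pk_x=\delta_x$. For positive semidefinite kernels, our existence results establish (2) and our impossibility results exclude even (1).

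Let $\ell_1,\dots,\ell_l$ be measurements, that is, bounded linear functionals on $\mathcal H_k$, with representers $k_{\ell_i}$. They may come from several operators, $\ell_i(f)=(\hat A_if)(x_i)$. For convex costs $c_i:\mathbb R\to[0,\infty)$ and $\lambda>0$ put
$$R_{reg}[f]=\sum_ic_i(\ell_i(f))+\frac\lambda2\|\hat Pf\|^2,$$
with value $\infty$ if $\|\hat Pf\|=\infty$. The *Support Vector solution* is the minimizer over $\mathcal H_k$ of the same expression with $\|f\|_k$ in place of $\|\hat Pf\|$. The following elementary facts explain the definitions. The first is the conclusion of [16, Theorems 12 and 17].

**Proposition 2 (Equivalence of the Two Methods)**

1. *If (2) holds, the unique minimizer of $R_{reg}$ over $\mathcal C$ is the Support Vector solution. It is characterized by $f=\sum_i\gamma_ik_{\ell_i}$ with $-\lambda\gamma_i\in\partial c_i(\ell_i(f))$.*
2. *Suppose that for every $x$ the Support Vector solution for the single cost $\frac12(f(x)-1)^2$ minimizes $R_{reg}$ over $\mathcal C$. Then $\hat P$ matches $k$.*
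3. *If $\hat P$ matches $k$, then $\|\hat Pf\|=\|f\|_k$ on $\mathcal H_k$, and $k$ is local.*

**Proof:**
In part 1 the two problems coincide. The objective is continuous and strongly convex on $\mathcal H_k$, and the stated condition says that $0$ is a subgradient.

In part 2 the solution is $\gamma k_x$ with $\gamma=1/(\lambda+k(x,x))$, and it has finite penalty. Its first variation in the direction $k_y$ gives
$$\lambda\gamma(\hat Pk_x\cdot\hat Pk_y)=(1-\gamma k(x,x))k(x,y)=\lambda\gamma k(x,y).$$

In part 3, $\hat P$ is isometric on the span of the $k_x$. Convergence in $\mathcal H_k$ implies convergence as distributions, so $\hat P$ is isometric on all of $\mathcal H_k$. Locality follows because the $\hat P_j$ do not enlarge supports. ∎

**Example 3 (Gaussians)**
For the Gaussian kernel, the reciprocal of the Fourier transform is a power series in $|\omega|^2$ with positive coefficients. Each term is the symbol of a Sobolev seminorm, which yields the operator of Yuille and Grzywacz [22], [16, Example 18].

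## 3 Green's Functions and Spectral Decay

In sections 3 to 6 we take $V=\mathbb R^d$ and
$$k(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega .$$
The spectral density $S\ge0$ is even, integrable and not almost everywhere zero. On $\mathbb R^d\setminus\{0\}$ it is finite and upper semicontinuous. Put $w=1/S$, allowing the value $\infty$. Then $\mathcal H_k$ consists of the real functions $f\in C_0(\mathbb R^d)$ whose Fourier transform $\tilde f$ is integrable and satisfies
$$\|f\|_k^2=(2\pi)^{-d}\int|\tilde f|^2w\,d\omega<\infty\qquad(0\cdot\infty=0).\tag{3}$$

A *weight* is a function $W:[0,\infty)\to[1,\infty)$ such that $W=1$ on $[0,1]$ and $u\mapsto\log W(e^u)$ is convex. It is continuous and nondecreasing. Either it is bounded by a polynomial, or the slope of $\log W(e^u)$ tends to infinity. In the second case $W$ is *superpolynomial*, meaning that it grows faster than every polynomial, and $W(\theta r)/W(r)\to0$ for each $\theta\in(0,1)$. We set
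$$I(W)=\int_0^\infty\frac{\log W(r)}{1+r^2}\,dr .$$
The symbol $\asymp$ denotes two-sided bounds up to constant factors. An entire function $F$ has *zero type* if $F(z)=O(e^{\epsilon|z|})$ for every $\epsilon>0$.

**Definition 4 (Fast and Slow Spectra)**
*The density $S$ is **fast** if $S(\omega)\le C|\omega|^{-N}/W(|\omega|)$ for some $N\ge0$ and some weight with $I(W)=\infty$. It is **slow** if either $S(\omega)\ge c(1+|\omega|)^{-N}$ for some $c>0$ and $N\geq 0$, or $S(\omega)\asymp1/W(|\omega|)$ for some weight with $I(W)<\infty$. All bounds are required for $\omega\ne0$.*

**Theorem 5 (Green's Functions of Differential Operators)**
*Consider the following statements.*

- *(a) $k$ is the Green's function of $\hat P^*\hat P$ for a differential regularization operator with constant coefficients.*
- *(b) Some differential regularization operator matches $k$.*
- *(c) $k$ is local.*
- *(d) $w$ agrees almost everywhere with an entire function of zero type on $\mathbb C^d$.*
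- *(e) $w$ is almost everywhere the sum of a series of nonnegative polynomials.*

*Then:*

1. *If $S$ is fast, (a) holds.*
2. *If $S$ is slow and radial, all five statements are equivalent.*
3. *If $S$ is slow, (c), (d) and (e) are equivalent.*

In particular, a radial kernel with fast or slow spectrum satisfies (a) if and only if it is local. The equivalence of (c) and (d) is essentially classical [11], [13], [8]. The new assertions are part 1 and the passage from (d) to (e) and (a).

We first reduce (a) to a statement about polynomials.

**Lemma 6 (From Symbols to Operators)**
*Let $q_j$ be nonnegative polynomials whose sum equals $w$ almost everywhere and is positive on $\mathbb R^d\setminus\{0\}$. If every $q_j$ is a sum of squares, or if $S$ is radial, then (a) holds.*

**Proof:**
If $S$ is radial, average each $q_j$ over the orthogonal group. The result has the form $u(|\omega|^2)$ with a polynomial $u\ge0$ on $[0,\infty)$. Any such $u$ equals $s_0(t)+ts_1(t)$ with sums of squares $s_0,s_1$ [15, Chapter 3]. So in both cases we may assume $q_j=r_j^2$ with real polynomials $r_j$.

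Split $r_j=r_j^e+r_j^o$ into even and odd parts. Then $p_j=r_j^e+ir_j^o$ is the symbol of a differential operator $\hat P_j$ with real coefficients, and
$$|p_j(\omega)|^2=\tfrac12\big(q_j(\omega)+q_j(-\omega)\big).$$
Hence $\sum_j|p_j|^2=w$ almost everywhere, and (3) gives $\|\hat Pf\|=\|f\|_k$ on $\mathcal H_k$.

Conversely, let $f\in C_0(\mathbb R^d)$ satisfy $\|\hat Pf\|<\infty$. All $p_j\tilde f$ lie in $L_2$, and the $p_j$ have no common zero outside the origin. So outside the origin the distribution $\tilde f$ is a function $u$, and $\int|u|^2w<\infty$. By the Cauchy–Schwarz inequality $u$ is integrable, so $u=\tilde g$ for some $g\in\mathcal H_k$. The Fourier transform of $f-g$ is supported at the origin. Thus $f-g$ is a polynomial vanishing at infinity, and $f=g$. ∎

If $S>0$ almost everywhere, then $S\sum_{j\le n}|p_j|^2$ increases to $1$ almost everywhere. In that case $\sum_j\hat P_j^*\hat P_jk_x=\delta_x$ also holds as a convergent series of tempered distributions.

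## 4 Expansions into Sums of Squares

We need two results on a linear functional $L$ on the real polynomials in $d$ variables.

- **Haviland's theorem** [15, Theorem 1.12]. If $L$ is nonnegative on all nonnegative polynomials, it is integration against a positive measure.
- **Nussbaum's theorem** [12], [15, Theorem 14.19]. Suppose $L$ is nonnegative on squares and satisfies Carleman's condition $\sum_nL(\omega_i^{2n})^{-1/2n}=\infty$ for each $i$. Then it is integration against a unique positive measure.

For a superpolynomial weight let $m_n=\sup_rr^n/W(r)$. This sequence is log-convex with $m_0=1$, and the supremum may be restricted to $r\ge1$. Fix $r\ge1$ and let $s$ be the right derivative of $\log W(e^u)$ at $u=\log r$. Convexity gives $W(t)\ge W(r)(t/r)^s$, and therefore
$$r^n/m_n\ge W(r)\,r^{n-s}\qquad\text{for integers }0\le n\le s.\tag{4}$$
In particular $\sup_nr^n/m_n\ge W(r)/r$.

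By the Denjoy–Carleman theorem [14, Theorem 19.11], $\sum m_n^{-1/n}$ diverges exactly when $\int_0^\infty\log(\sup_nr^n/m_n)(1+r^2)^{-1}dr$ does. The terms $m_n^{-1/n}$ are nonincreasing, so
$$I(W)=\infty\quad\Longrightarrow\quad\sum_nm_{2n}^{-1/2n}=\infty.\tag{5}$$

Combining duality with Carleman's condition to produce sums of squares is an idea used by Lasserre [9] for approximating nonnegative polynomials; see [5] for a recent $L_2$ version. Here we approximate from below on the whole space, so that the step can be repeated on the remainder.

**Theorem 7 (Series of Polynomials)**
*Let $v:\mathbb R^d\to(0,\infty]$ be lower semicontinuous, with $v(\omega)/|\omega|^n\to\infty$ as $|\omega|\to\infty$ for every $n$.*

1. *The function $v$ is the pointwise sum of a series of nonnegative polynomials if and only if $\int v\,d\tau=\int v\,d\rho$ whenever $\tau,\rho$ are positive measures with finite and equal moments of all orders.*
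2. *If $v(\omega)\ge cW(|\omega|)$ with $c>0$ and a weight satisfying $I(W)=\infty$, then $v$ is the pointwise sum of a series of squares of polynomials.*

**Proof:**
Necessity in part 1 is monotone convergence. We prove the two existence statements together. Let $\mathcal K$ be the cone of nonnegative polynomials in part 1, and the cone of sums of squares in part 2.

*Step 1.* Let $\tau,\sigma$ be positive measures, where $\int v\,d\tau<\infty$ and $\sigma$ is finite with compact support. We show that
$$\int q\,d\sigma\le\int q\,d\tau\ \text{ for all }q\in\mathcal K\quad\Longrightarrow\quad\int v\,d\sigma\le\int v\,d\tau.\tag{6}$$
Put $L(p)=\int p\,d(\tau-\sigma)$.

In part 1, Haviland's theorem represents $L$ by a positive measure $\rho$. Then $\tau$ and $\sigma+\rho$ have the same moments, so $\int v\,d\tau=\int v\,d(\sigma+\rho)$.

In part 2, we have $L(\omega_i^{2n})\le\int\omega_i^{2n}d\tau\le Cm_{2n}$. By (5), both $L$ and $\tau$ satisfy Carleman's condition. Nussbaum's theorem represents $L$ by a positive measure $\rho$, and its uniqueness statement gives $\tau=\sigma+\rho$. In both cases (6) follows.

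*Step 2.* Let $B$ be a closed ball and $g\in C(B)$ with $g<v$ on $B$. We claim that there are $q\in\mathcal K$ and $\theta\in(0,1)$ with
$$q>g\ \text{ on }B,\qquad q\le\theta v\ \text{ on }\mathbb R^d.\tag{7}$$
Let $\mathcal E$ be the space of continuous functions of polynomial growth. For $f\in\mathcal E$ the ratio $f/v$ is bounded, where $f/\infty=0$. So
$$\mathcal U=\{(f,h)\in\mathcal E\times C(B):\ \sup f/v<1,\ h>g\}$$
is a nonempty convex set all of whose points are algebraically interior.

If the claim fails, $\mathcal U$ misses the cone $\{(q,q|_B):q\in\mathcal K\}$. The separation theorem [2, V.1.12] then gives linear functionals $L_1$ on $\mathcal E$ and $L_2$ on $C(B)$, not both zero, with
$$L_1(f)\le L_2(h)\ \text{ on }\mathcal U,\qquad L_2(q|_B)\le L_1(q)\ \text{ on }\mathcal K.$$
The set $\mathcal U$ is stable under decreasing $f$ and increasing $h$, so both functionals are positive. Hence $L_2$ is a finite positive measure $\sigma$ on $B$, and $L_1$ agrees with a positive Radon measure $\tau$ on functions of compact support.

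Take continuous cutoffs $\chi_R\uparrow1$ of compact support, equal to $1$ for $|\omega|\le R$. For $0\le f\in\mathcal E$,
$$0\le L_1((1-\chi_R)f)\le R^{-2}L_1(|\omega|^2f)\to0 .$$
Thus $L_1(f)=\int f\,d\tau$ on all of $\mathcal E$.

Now let $f$ increase to $v$ through compactly supported functions with $\sup f/v<1$, and let $h$ decrease to $g$. This gives $\int v\,d\tau\le\int g\,d\sigma<\infty$. By (6), $\int v\,d\sigma\le\int g\,d\sigma$. Since $g<v$ we get $\sigma=0$, and since $v>0$ we then get $\tau=0$. This contradiction proves (7).

*Step 3.* If $q$ satisfies (7), then $v-q\ge(1-\theta)v$, and $v-q$ again satisfies the hypotheses of the part under consideration. Choose continuous real functions $g_n<v$ converging pointwise to $v$. Having found $q_1,\dots,q_{n-1}$, apply Step 2 to $v-\sum_{j<n}q_j$ and $g_n-\sum_{j<n}q_j$ on the ball $|\omega|\le n$. We obtain $q_n\in\mathcal K$ such that $\sum_{j\le n}q_j$ is below $v$ everywhere and above $g_n$ on that ball. Hence $\sum_jq_j=v$ at every point. ∎

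For slow spectra we need two more facts. They are proved in Appendices A and B.

**Proposition 8 (Local Kernels)**
*If $k$ is local and $w(\omega)\le CW(|\omega|)$ for a weight with $I(W)<\infty$, then (d) holds.*

**Proposition 9 (Entire Symbols)**
*Let $W$ be a superpolynomial weight with $I(W)<\infty$. Let $v$ be entire of zero type on $\mathbb C^d$, and positive with $v(\omega)\asymp W(|\omega|)$ on $\mathbb R^d$. Then $v$ satisfies the moment condition in part 1 of Theorem 7.*

For a superpolynomial weight $W$ and an integer $l\ge0$, define $W_l(r)=\max(1,W(r)/r^l)$ for $r\ge1$, and $W_l=1$ on $[0,1]$. This is again a superpolynomial weight, and $W_l\asymp W/(1+r)^l$. In particular $I(W_l)$ is finite exactly when $I(W)$ is.

**Proof of Theorem 5:**
Let $S$ be fast, and choose an integer $M\ge1$ with $4M>N$. Put $v=|\omega|^{-4M}w$ and $v(0)=\infty$. The bound on $S$ shows that $v\to\infty$ at the origin, so $v$ is lower semicontinuous. It also gives $v(\omega)\ge cW_{4M}(|\omega|)$. By Theorem 7, $v=\sum_jr_j^2$. Hence
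$$w=\sum_j\big(|\omega|^{2M}r_j\big)^2\qquad(\omega\ne0),\tag{8}$$
and Lemma 6 proves part 1.

Now let $S$ be slow. Then $w\le CW$ for a weight with $I(W)<\infty$, so (c) implies (d) by Proposition 8.

Assume (d), and replace $w$ by its entire version. It is positive outside the origin, because $S$ is locally bounded there. If $w$ is polynomially bounded on $\mathbb R^d$, it is a polynomial, by fact (F1) of Appendix B applied on each real line through the origin. Otherwise $w\asymp W$ with $W$ superpolynomial, and Proposition 9 and Theorem 7 apply. In both cases $w$ is everywhere the sum of a series of nonnegative polynomials. This gives (e), and for radial $S$ it gives (a) by Lemma 6.

Assume (e), say $w=\sum q_j$, and let $f,g\in\mathcal H_k$ have disjoint compact supports. The correlation $x\mapsto\int f(x+y)g(y)\,dy$ vanishes near $0$. The integrable function $q_j\tilde f\,\overline{\tilde g}$ is the Fourier transform of a differential operator applied to this correlation, so its integral is zero. Summing over $j$ by dominated convergence gives (c).

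Finally, (a) implies (b), and (b) implies (c) by Proposition 2. ∎

## 5 Applications to Common Kernels

**Example 10 (Inverse Multiquadrics)**
For $(c^2+|x|^2)^{-\alpha}$ with $c,\alpha>0$, the spectral density is a positive multiple of $|\omega|^{\alpha-d/2}K_{d/2-\alpha}(c|\omega|)$, where $K_\nu$ is the modified Bessel function [20, Theorem 8.15]. It is fast, with $W(r)=e^{c(r-1)_+/2}$. So (a) holds for all $\alpha$ and all $d$.

For $d=c=\alpha=1$ we have $w=e^{|\omega|}/\pi$. This is not differentiable at $0$, so the method of Example 3 cannot produce the operator.

**Example 11 (Multiquadrics)**
The function $k(x)=-(c^2+|x|^2)^\beta$ with $0<\beta<1$ is conditionally positive definite of order one. Its generalized Fourier transform $S$ of order one is a positive multiple of $|\omega|^{-\beta-d/2}K_{\beta+d/2}(c|\omega|)$ [20, Theorem 8.15].

The derivation of (8) did not use integrability of $S$. Hence $1/S=\sum|p_j|^2$ outside the origin, with symbols $p_j$ divisible by $|\omega|^2$. Each $\hat P_j$ therefore annihilates constants, and $\hat P_jk$ has Fourier transform $p_jS$. For $f=\sum_i\alpha_ik(\cdot-x_i)+b$ with the usual constraint $\sum_i\alpha_i=0$, we get
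$$\|\hat Pf\|^2=(2\pi)^{-d}\int\Big|\sum_i\alpha_ie^{-i\omega\cdot x_i}\Big|^2S\,d\omega=\sum_{i,j}\alpha_i\alpha_jk(x_i-x_j),$$
where the last step is [20, Corollary 8.13]. So on all admissible expansions the Support Vector penalty is a differential one.

**Example 12 (Band-Limited Kernels)**
Every bounded, upper semicontinuous $S$ of compact support is fast. This includes the sinc kernel, for which $S$ is the indicator function of a closed cube.

**Example 13 (The Threshold)**
The density $S=e^{-|\omega|^\alpha}$ is fast for $\alpha\ge1$. For $0<\alpha<1$ it is slow and $w$ is not entire. So a differential operator exists exactly when $\alpha\ge1$.

More generally, take any weight with $I(W)<\infty$ for which $S=1/W(|\omega|)$ is integrable. Then $w$ is constant near the origin without being constant, so (d) fails, and with it (b). The condition $I(W)=\infty$ in part 1 of Theorem 5 therefore cannot be weakened.

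**Example 14 (Matérn and Power Exponential Kernels)**
For $S=(1+|\omega|^2)^{-s}$ with $s>d/2$, an operator exists exactly when $s$ is an integer. For $k=e^{-|x|^\alpha}$ with $0<\alpha<2$ one has $S\asymp(1+|\omega|)^{-d-\alpha}$ [1]. Here $w$ can be a polynomial only if $d+\alpha$ is an even integer. So an operator exists exactly when $\alpha=1$ and $d$ is odd, which is a Matérn case. Infinite order and variable coefficients thus add nothing to the classical Markov cases.

**Example 15 (Radial Symmetry Is Needed in Part 2)**
Let $d=2$. Motzkin's polynomial $q=\omega_1^4\omega_2^2+\omega_1^2\omega_2^4-3\omega_1^2\omega_2^2+1$ is nonnegative but not a sum of squares, and the sums of squares of degree at most $6$ form a closed cone [15, Chapter 13]. So for small $\epsilon>0$, the polynomial $w=q+\epsilon(1+|\omega|^2)^3$ is not a sum of squares. The density $1/w$ is slow and its kernel is local.

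Suppose that $\hat P$ matches this kernel, and let $\phi$ be a real test function with $\|\phi\|_{L_2}=1$. Proposition 2, applied to real and imaginary parts, gives
$$\sum_j\|\hat P_j(\phi e^{i\omega\cdot x})\|_{L_2}^2=(2\pi)^{-2}\int w(\omega+\xi)|\tilde\phi(\xi)|^2d\xi .$$
Each term on the left is a positive semidefinite form in the monomials of $\omega$, hence a sum of squares. Its degree is at most $6$, since it is bounded by the right side. By closedness the right side is a sum of squares. Dilating $\phi$ makes the right side converge to $w$, a contradiction.

## 6 On Radial Kernels without Growth Conditions

Let $d\mu=dt/(\pi(1+t^2))$ on $\mathbb R$. For $z=x+iy$ with $y\ne0$, write the Poisson integral as
$$\Pi[u](z)=\frac1\pi\int\frac{|y|\,u(t)}{|t-z|^2}\,dt .$$
Given a polynomial $p\ne0$, let $p^*$ be obtained by conjugating those zeros that lie in the same open half plane as $z$. Then $|p^*|=|p|$ on $\mathbb R$ and $|p^*(z)|=\exp\Pi[\log|p|](z)$. Comparing linear factors gives, for all real $x,y$,
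$$|p(x+iy)|\le\exp\Pi[\log|p|]\big(x+i(|y|+1)\big).\tag{9}$$

Next, let $\nu$ be a complex measure on $\mathbb R$ whose moments all exist and vanish, and put $\Gamma(z)=\int d\nu(t)/(t-z)$. The quotient $(p^*(t)-p^*(z))/(t-z)$ is a polynomial in $t$. Hence $p^*(z)\Gamma(z)=\int p^*(t)\,d\nu(t)/(t-z)$, and
$$|\Gamma(z)|\exp\Pi[\log|p|](z)\le|y|^{-1}\int|p|\,d|\nu|.\tag{10}$$
These devices are standard in weighted polynomial approximation. The supremum in (11) below is a one-sided version of the one in the Akhiezer–Bernstein criterion [7, Chapter VI].

**Theorem 16 (Characterization for Radial Kernels)**
*Let $S$ be radial, bounded and continuous. Write $w(t)=1/S(t,0,\dots,0)$, and let $\mathcal Q$ be the set of nonzero polynomials with $0\le q\le w$ on $\mathbb R$. The following are equivalent.*

1. *Statement (a) holds.*
2. *A differential regularization operator with constant coefficients matches $k$.*
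3. *With the value $+\infty$ allowed,*
$$\sup_{q\in\mathcal Q}\int\log q\,d\mu=\int\log w\,d\mu.\tag{11}$$

**Proof:**
Denote the left side of (11) by $A$. It never exceeds the right side. Let $c=\inf w>0$. For $q\in\mathcal Q$, the polynomial $q^+=(q+c)/2$ lies in $\mathcal Q$ and is at least $c/2$. If $A<\infty$, the integrals $\int|\log q^+|\,d\mu$ are therefore uniformly bounded. By (9), $\mathcal Q$ is then locally uniformly bounded on $\mathbb C$, hence a normal family.

Clearly 1 implies 2. Assume 2, with symbols $p_j$. Uniqueness of the Fourier transform turns (1) into $S^2\sum|p_j|^2=S$ almost everywhere. Average the partial sums of $\sum|p_j|^2$ over the orthogonal group and restrict them to an axis. This gives increasing polynomials $q_n\geq 0$ which tend to $w$ almost everywhere on the open set $\{w<\infty\}$. By continuity $q_n\in\mathcal Q$ for large $n$.

If $A=\infty$, then (11) holds. If $A<\infty$, the $q_n$ converge to an entire function that equals $w$ on $\{w<\infty\}$. Since $w$ is continuous into $(0,\infty]$, this nonempty open set is then also closed, so it is all of $\mathbb R$. Monotone convergence gives (11).

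Assume 3. If $A<\infty$, choose $q_n\in\mathcal Q$ with $\int\log(w/q_n)\,d\mu\to0$. A subsequence converges to $w$ almost everywhere, and locally uniformly to an entire function. By continuity,
$$q_n\to w\quad\text{everywhere on }\mathbb R.\tag{12}$$

Suppose the degrees in $\mathcal Q$ are bounded. Since $w$ is bounded on some interval, so are the coefficients. Then $A<\infty$, and $w$ is a polynomial by (12).

Suppose the degrees are unbounded. Then $w$ is superpolynomial, and we verify the moment condition of Theorem 7 on $\mathbb R$. Let $\tau,\rho$ have equal moments. By symmetry it suffices to show $\int w\,d\rho\le\int w\,d\tau$ when the right side is finite. For $A<\infty$ this follows from (12) and Fatou's lemma. For $A=\infty$, apply (10) to $\nu=\tau-\rho$:
$$|\Gamma(z)|\exp\Pi[\log q^+](z)\le2|y|^{-1}\int w\,d\tau\qquad(q\in\mathcal Q).$$
The Poisson kernel at $z$ dominates a positive multiple of the density of $\mu$, and $q^+\ge\max(q,c)/2$. So $\Pi[\log q^+](z)$ is unbounded above as $q$ ranges over $\mathcal Q$. Hence $\Gamma=0$ off the real axis, and $\tau=\rho$ by Stieltjes inversion.

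In all cases $w=\sum_j u_j$ on $\mathbb R$ with nonnegative polynomials $u_j$, which we may take to be even. Lemma 6, applied to the $u_j(|\omega|)$, proves 1. ∎

**Example 17 (B-Splines)**
For the kernels of [16, Example 19] with $d=1$, we have $S(t)=(\sin(t/2)/(t/2))^{2n+2}$. The function $w$ grows polynomially along the odd multiples of $\pi$, so the degrees in $\mathcal Q$ are bounded. As $w$ is not a polynomial, no operator with constant coefficients matches $k$.

**Example 18 (Locality Alone Does Not Suffice)**
Let $d=1$. Add to $e^{-|t|}$ a triangular peak of height $1$ and width $e^{-|n|}$ at each integer $n\ne0$, and call the result $S$. Then $\int e^{|t|/2}S\,dt<\infty$. So all elements of $\mathcal H_k$ are analytic, and $k$ is trivially local. But $w\le1$ at the integers, so $\mathcal Q$ contains only constants and (11) fails. Some regularity of $S$ is therefore needed to deduce (a) from (c).

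## 7 On Analytic Kernels

With variable coefficients we can dispense with translation invariance. The idea of reading off the norm of an analytic function from its derivatives at one point is taken from Ignjatović's chromatic derivatives [6], which treat translation invariant spaces. We use a regularized form of it which stays smooth when the Gram matrices degenerate. Here $\mathcal C=C(V)$, so no boundary or decay condition is imposed.

**Theorem 19 (Analytic Kernels Are Green's Functions)**
*Every positive semidefinite kernel that is real analytic on $V\times V$ is the Green's function of $\hat P^*\hat P$ for a differential regularization operator $\hat P$.*

**Proof:**
The functionals $g\mapsto\partial^\alpha g(x)$ are bounded on $\mathcal H_k$, with dot products $\partial_x^\alpha\partial_y^\beta k(x,y)|_{y=x}$ [18, Section 4.3]. By Cauchy's estimates, on each compact subset of $V$,
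$$|\partial^\alpha g(x)|\le C^{|\alpha|+1}\alpha!\,\|g\|_k.\tag{13}$$
In particular every $g\in\mathcal H_k$ is analytic.

Let $J_nf=(\partial^\alpha f)_{|\alpha|\le n}$, and let $G_n(x)$ be the Gram matrix of the corresponding functionals. Put
$$M_n=(G_n+n^{-1}\mathbf 1)^{-1},\qquad B_1=M_1,\qquad B_n=M_n-(M_{n-1}\oplus0).$$
For $n\ge2$ we have $M_n\succ(G_n+(n-1)^{-1}\mathbf 1)^{-1}\succeq M_{n-1}\oplus0$, the second inequality by the Schur complement formula. So each $B_n$ is positive definite, and $B_n^{1/2}$ is smooth in $x$.

Choose a smooth $\phi>0$ with $\int_V\phi^2=1$. Let $\hat P$ consist of all components of all the operators $\phi B_n^{1/2}J_n$. For smooth $f$ the sum telescopes, and $\|\hat Pf\|^2=\int\phi^2Q$, where $Q$ is the increasing limit of
$$Q_n(x)=J_nf(x)^\top M_n(x)J_nf(x)=\min_{g\in\mathcal H_k}\Big(\|g\|_k^2+n|J_ng(x)-J_nf(x)|^2\Big).$$

If some $g\in\mathcal H_k$ has the same Taylor series as $f$ at $x$, then $Q(x)\le\|g\|_k^2$. Conversely, if $Q(x)<\infty$, a weak limit point of the minimizers is such a function $g$, and $\|g\|_k^2\le Q(x)$. By analyticity $g$ is unique. For $f\in\mathcal H_k$ this gives $Q\equiv\|f\|_k^2$, so $\|\hat Pf\|=\|f\|_k$.

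Now let $f\in C(V)$ satisfy $\|\hat Pf\|<\infty$. Since $\phi B_n^{1/2}$ is invertible, all derivatives of $f$ are locally square integrable, so $f$ is smooth. Moreover $Q$ is locally integrable. By (13), on each compact set,
$$|\partial^\alpha f(x)|\le C^{|\alpha|+1}\alpha!\,Q(x)^{1/2}\quad\text{almost everywhere.}$$
Taking $L_2$ norms on balls and using the Sobolev embedding theorem gives pointwise bounds of the form $C_1^{|\alpha|+1}\alpha!$. So $f$ is analytic. It shares its Taylor series at some point with an element of $\mathcal H_k$, and $V$ is connected. Hence $f\in\mathcal H_k$. ∎

This covers polynomial kernels, the Dirichlet kernels of [16, Example 20], and the kernel of Example 18 above.

## 8 Discussion

The equivalence of [16] associates an operator with a kernel, but does not say whether that operator penalizes derivatives. Theorems 5 and 16 give exact conditions for radial kernels, and Theorem 19 gives a positive answer for all analytic ones. Below the quasi-analyticity threshold the requirement is rigid, since $1/S$ must be entire. Above it, semicontinuity suffices. By Proposition 2, the positive results apply to all convex costs and to measurements from several operators. The negative ones show that the estimates already differ for a single observation.

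Two questions remain open. Theorem 7 rests on a separation argument and gives no bound on the orders of the $\hat P_j$. Also, for slow spectra that are not radial, we have characterized when $1/S$ is a series of nonnegative symbols, but not when it is a series of squares. Example 15 shows that the latter problem contains Hilbert's question of which positive polynomials are sums of squares.

## A Proof of Proposition 8

This is a form of the classical necessary condition for the Markov property [11], [8]. We include a proof under our hypotheses.

Put $W^\sharp(r)=W(\sqrt d\,r)(1+r)^{d+1}$, and define $r_j$ by $W^\sharp(r_j)=e^j$ for $j\ge1$. Then
$$\sum_j\frac1{r_j}\le\int_{r_1}^\infty\frac{\log W^\sharp(r)}{r^2}\,dr<\infty .$$
Consider
$$\psi(t)=\prod_{j\ge J}\frac{\sin(et/r_j)}{et/r_j}.$$
Each factor with $r_j\le|t|$ has modulus at most $1/e$, so $|\psi(t)|\le e^J/W^\sharp(|t|)$.

Given $\delta>0$, take $J$ large. Then $\tilde\phi(\omega)=\prod_i\psi(\omega_i)$ is the Fourier transform of a continuous probability density $\phi$ supported in the ball of radius $\delta$. The bound on $\psi$ and (3) show that $\phi$ and its translates lie in $\mathcal H_k$.

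By locality, the inverse Fourier transform of the integrable function $\tilde\phi^2w$ vanishes for $|x|>2\delta$. So with $\Phi=\tilde\phi^2$ we have $\Phi w=\Psi$ almost everywhere, where $\Phi,\Psi$ are entire and
$$|\Psi(z)|\le C_\delta e^{2\delta|z|},\qquad|\Phi(z)|\le e^{2\delta|z|},\qquad\Phi(0)=1 .$$
Since $|\tilde\phi(z)-1|\le e^{\delta|z|}-1$, the function $\Phi$ has no zero for $|z|<1/(2\delta)$. Letting $\delta\to0$, we see that $w$ agrees almost everywhere with an entire function $F$, and $F\Phi=\Psi$ for every $\delta$.

To bound the type, let $|z|=R$ and take means over the ball of radius $2R$ about the origin in $\mathbb C^d$. By subharmonicity the mean of $\log|\Phi|$ is nonnegative, so the mean of $\log^-|\Phi|$ is at most $4\delta R$. The ball of radius $R$ about $z$ lies inside this ball, with volume ratio $4^{-d}$. Using $\log^+|F|\le\log^+|\Psi|+\log^-|\Phi|$, we obtain
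$$\log^+|F(z)|\le4^d\big(\log^+C_\delta+8\delta R\big).$$
As $\delta$ was arbitrary, $F$ has zero type. ∎

## B Proof of Proposition 9

We use three classical facts about an entire function $F\not\equiv0$ of zero type in one variable; see [7, Chapter III] and [10, Chapter V and Appendix V].

- **(F1)** If $F(z)=O(|z|^N)$ at both ends of a line, then $F$ is a polynomial of degree at most $N$.
- **(F2)** If $\int\log^+|F|\,d\mu<\infty$, then $\log|F(z)|\le\Pi[\log|F|](z)$ for nonreal $z$. Equality holds in the upper half plane if $F$ has no zeros there.
- **(F3)** If moreover $F>0$ on $\mathbb R$, then $F=|E|^2$ on $\mathbb R$ for an entire function $E$ of zero type without zeros in the closed upper half plane.

The next lemma adapts a method of Khachatryan and of Levinson and McKean [11], [7, Chapter VI]. They treat weights given by power series with nonnegative coefficients. Our weights are comparable to such series only up to a polynomial factor, and we remove this loss by comparing dilations. We extend weights to $\mathbb R$ as even functions.

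**Lemma 20 (Annihilating Measures)**
*Let $W$ be a superpolynomial weight with $I(W)<\infty$. Suppose $|E|\asymp W$ on $\mathbb R$ for an entire function $E$ of zero type without zeros in the upper half plane. Let $\nu$ be a complex measure with $\int W\,d|\nu|<\infty$ whose moments all vanish. Then $\int F\,d\nu=0$ for every entire $F$ of zero type with $F=O(W)$ on $\mathbb R$.*

**Proof:**
Put
$$U(t)=\sum_{n\ge0}\frac{t^{2n}}{(n+1)^2m_{2n}},$$
so that $1\le U\le2W$. For $t\ge1$, the slope $s$ in (4) satisfies $s\le\log W(et)=O(t)$, because $W$ is nondecreasing and $I(W)<\infty$. Keeping only the term with $2n\le s<2n+2$, we find $U\ge cW/(1+t^2)^2$.

Define
$$\Lambda(y)=\exp\Pi[\log W](iy)=\exp\int\log W(yt)\,d\mu(t).$$
This function is even, and nondecreasing for $y>0$. By Fatou's lemma,
$$\Lambda(\theta y)/\Lambda(y)\to0\quad(y\to\infty)\qquad\text{for }0<\theta<1.\tag{14}$$
By (F2), $|F(iy)|\le C\Lambda(y)$ for $y\ne0$, and $|E(iy)|\asymp\Lambda(y)$ for $y>0$. Applying (10) to the partial sums of $U$ and passing to the limit gives
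$$\Lambda(y)|\Gamma(iy)|\le C|y|^3\qquad(|y|\ge1).\tag{15}$$

For $0<\theta<1$ let
$$G_{F,\theta}(z)=\int\frac{F(\theta t)-F(\theta z)}{t-z}\,d\nu(t).$$
For $|t-z|\ge1$ the integrand is bounded by $CW(t)+|F(\theta z)|$. For $|t-z|<1$ it is bounded by the maximum of $|F'|$ on the unit disc about $\theta z$. So $G_{F,\theta}$ is entire of zero type. On the imaginary axis,
$$G_{F,\theta}(iy)=-F(i\theta y)\Gamma(iy)+\int\frac{F(\theta t)}{t-iy}\,d\nu(t),\tag{16}$$
and the last term is $O(1/|y|)$. By (15) and (F1), $G_{F,\theta}$ is a polynomial of degree at most $3$.

Take first $F=E$. If $G_{E,\theta}$ is nonzero of degree $n$, then (16) gives $\Lambda(\theta y)|\Gamma(iy)|\asymp y^n$ as $y\to+\infty$. By (14), two different values of $\theta$ cannot give the same $n$. So $G_{E,\theta}=0$ for all but at most four values of $\theta$, and for the remaining values $\Lambda(\theta y)|\Gamma(iy)|=O(1/y)$. Using (14) once more,
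$$\Lambda(\theta y)|\Gamma(iy)|=o(1/y)\qquad\text{for every }\theta\in(0,1).$$

For general $F$, (16) now shows that the polynomial $G_{F,\theta}$ tends to zero along the positive imaginary axis, so it vanishes. Multiplying (16) by $-iy$ and letting $y\to+\infty$ gives $\int F(\theta t)\,d\nu(t)=0$. Finally let $\theta\to1$, by dominated convergence. ∎

We turn to Proposition 9. Let $\tau,\rho$ have equal moments. If both integrals of $v$ are infinite there is nothing to prove, so assume $\int W(|\omega|)\,d\tau<\infty$. By (F3), $v(t,0,\dots,0)=|E(t)|^2$ with $|E|\asymp\sqrt W$.

*Step 1: $W(|\omega|)$ is integrable with respect to $\rho$.* Fix $\theta\in(0,1)$. The function $E(\theta t)/\sqrt{W(t)}$ lies in $C_0(\mathbb R)$. Lemma 20 for the weight $\sqrt W$, together with the Hahn–Banach theorem, gives complex polynomials $p_n$ with
$$\sup_t|p_n(t)-E(\theta t)|/\sqrt{W(t)}\to0 .$$
For large $n$ we have $|p_n|^2\le CW$, with $C$ independent of $\theta$. The function $q_n(\omega)=|p_n(|\omega|)|^2+|p_n(-|\omega|)|^2$ is a polynomial in $\omega$. By Fatou's lemma,
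$$c\int W(\theta|\omega|)\,d\rho\le\liminf_n\int q_n\,d\rho=\liminf_n\int q_n\,d\tau\le2C\int W(|\omega|)\,d\tau .$$
Let $\theta\to1$.

*Step 2: $\int v\,d\nu=0$ for $\nu=\tau-\rho$.* For $d=1$ this is Lemma 20, with $E^2$ as the comparison function. For $d\ge2$, let $\kappa_n(t)=c_n(1+t)^n$, normalized so that $\int\kappa_n(\xi\cdot\eta)\,d\eta=1$ over the unit sphere, and put
$$v_n(r\xi)=\int\kappa_n(\xi\cdot\eta)\,v(r\eta)\,d\eta\qquad(r\ge0,\ |\xi|=1).$$
Then $v_n\to v$ pointwise and $|v_n(\omega)|\le CW(|\omega|)$. By Step 1 and dominated convergence, it suffices to show $\int v_n\,d\nu=0$.

Expand $\kappa_n(\xi\cdot\eta)$ in spherical harmonics. This writes $v_n$ as a finite linear combination of functions $Y(\omega)F_Y(|\omega|)$, where $Y$ is a homogeneous harmonic polynomial of some degree $l$ and
$$F_Y(z)=z^{-l}\int Y(\eta)\,v(z\eta)\,d\eta .$$
On the sphere, $Y$ is orthogonal to all polynomials of degree below $l$, and it has parity $(-1)^l$. So $F_Y$ is even and entire of zero type, and $F_Y=O(W_l)$ on $\mathbb R$.

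Let $\nu_Y$ be the image of $Y\nu$ under $\omega\mapsto|\omega|$, symmetrized to an even measure on $\mathbb R$. All its moments vanish, and $\int W_l\,d|\nu_Y|<\infty$.

The function $E$ has zero type and is not a polynomial, so by Hadamard's factorization it has infinitely many zeros. None of them is real. Dividing $E^2$ by $l$ of its linear factors gives an entire function of zero type, without zeros in the upper half plane, whose modulus on $\mathbb R$ is $\asymp W_l$. Lemma 20 for the weight $W_l$ now yields
$$\int Y(\omega)F_Y(|\omega|)\,d\nu=\int F_Y\,d\nu_Y=0 .$$
This proves the proposition. ∎
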